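# Trade Social Welfare for Fair Rewards in Diffusion Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much social welfare must be given up to reward non-cut-points in a single-item auction on an undirected social network. The fair diffusion mechanism (FDM) of Zhang, Zhao and Zhang pays such buyers and keeps the revenue of the information diffusion mechanism (IDM). However, its welfare can be an arbitrarily small fraction of IDM's. Suppose that a truthful, individually rational mechanism keeps IDM's revenue, a fraction $\gamma$ of IDM's welfare and a fraction $\beta$ of every buyer's FDM utility, in expectation and for all nonnegative valuations. We prove that

$$\beta\le\int_0^1\min\Big\{1,\frac{1-\gamma}{1-y}\Big\}\ln\frac1y\,dy .$$

For every $\gamma\le\gamma_0\approx0.784$ we construct a randomized mechanism that attains this bound on all networks. As in the analysis of FDM, it is truthful when a buyer can hide only the edges to her own critical descendants. The largest fraction that can be guaranteed for both objectives at once is $0.587\ldots$, and no deterministic mechanism guarantees a positive fraction of both. For $\gamma>\gamma_0$ we determine the best $\beta$ within a factor of $1.08$.

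## 1 Introduction

A seller on a social network reaches distant buyers only if the nearer ones agree to invite their competitors. The information diffusion mechanism (IDM) of Li *et al.* [10] obtains these invitations by paying the cut-points between the seller and the winner. Other inviters receive nothing. Zhang, Zhao and Zhang [13] addressed this with the fair diffusion mechanism (FDM), which also pays the buyers lying between consecutive cut-points and never earns less than IDM.

FDM finds the money for these rewards by lowering the price at which a cut-point resells the item. A cut-point who is offered less keeps the item more often. The two mechanisms have the same welfare in the running example of [13], but in general FDM may give the item to a buyer of valuation $2$ where IDM gives it to a buyer of arbitrarily high valuation. It is natural to ask whether a better design can pay the same rewards without this loss.

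In this paper we show that it cannot, and we compute the trade-off. Consider mechanisms that are truthful, individually rational and never earn less than IDM. Suppose that such a mechanism guarantees, in expectation, a fraction $\gamma$ of IDM's welfare and a fraction $\beta$ of each buyer's FDM utility. Valuations range over all nonnegative reals, and buyers can make the deviations considered in [13]. We prove that $\beta$ is at most

$$\beta^*(\gamma)=\int_0^1\min\Big\{1,\frac{1-\gamma}{1-y}\Big\}\ln\frac1y\,dy . \tag{1}$$

Thus the full rewards of FDM rule out every positive welfare ratio, and the full welfare of IDM rules out every positive reward ratio. Between these extremes, one can do much better than a lottery over the two mechanisms. Our balanced diffusion mechanism (BDM) attains (1) for all $\gamma\le\gamma_0\approx0.784$, a range that covers every $\beta\ge1/3$. For instance, giving up 2% of the rewards raises the guaranteed fraction of IDM's welfare from zero to 10%. BDM is randomized and may leave the item unsold. We also show that randomization is necessary.

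The closest earlier work is that of Li *et al.* [9], who placed IDM in a class of deterministic mechanisms. They observed that its members trade efficiency against revenue, and left the size of this effect open. Zhang, Zhao and Chen [12] showed that deterministic, truthful, individually rational mechanisms without a deficit cannot approximate the *optimal* welfare. That obstacle applies to IDM as well, so it does not measure the cost of the additional rewards. Zhang *et al.* [14] used randomization to approximate the optimal welfare of bounded valuations up to an additive term. Other work widens the set of rewarded buyers by returning the seller's revenue to them [4, 12], or by approximating their Shapley contributions [5]. The mechanisms in [4, 5, 12, 14] are not designed to keep IDM's revenue on every profile.

We borrow several techniques. The rewards in BDM are scaled copies of those in FDM, which follow Cavallo's redistribution rule [1]. Random markups of the second price come from prior-independent auction design [2, 7]. Averaging over an equal-revenue distribution is the lower bound method of Goldberg *et al.* [3], and averaging over scales appears in [6]. Our incentive proof treats bids and invitations separately, as in [8].

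Section 2 gives the model and the two benchmarks. Section 3 defines BDM and compares it with FDM and IDM. Section 4 proves its properties, Section 5 proves that it is optimal, and Section 6 concludes.

## 2 Preliminaries

A seller $s$ has one item. A *profile* $a$ consists of a finite connected undirected graph $G$ on $\{s\}\cup N$ and a bid $v_i\ge0$ for each buyer $i\in N$. For $D\subseteq N$, let $v^*(D)$ be the highest bid in $D$, with $v^*(\emptyset)=0$. We write $x^+=\max\{x,0\}$.

Following [13], buyer $j$ is a *strong critical ancestor* of $i$ if every path from $s$ to $i$ contains $j$. In that case $i$ is a *critical descendant* of $j$. Let $V_j$ be the set of critical descendants of $j$, including $j$ herself. All simple paths from $s$ to $i$ visit the strong critical ancestors of $i$ in the same order, which we call the *sequence* of $i$.

**Definition 1.** A *mechanism* assigns to each profile $a$ winning probabilities $\pi_i(a)\ge0$ with $\sum_i\pi_i(a)\le1$ and expected payments $p_i(a)$, both measurable in the bids. It is *deterministic* if every $\pi_i(a)$ is $0$ or $1$. Its *welfare* is $\sum_i\pi_iv_i$, its *revenue* is $\sum_ip_i$, and the utility of a truthful buyer is $u_i=\pi_iv_i-p_i$.

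**Definition 2.** A mechanism is *individually rational* (IR) if $u_i(a)\ge0$ for all $i$ and $a$. It is *incentive compatible* (IC) if

$$u_i(a)\ge\pi_i(a')v_i-p_i(a')$$

whenever $a'$ arises from $a$ by changing the bid of $i$, deleting any set of edges between $i$ and $V_i$, and discarding the buyers who become disconnected from $s$.

These are the deviations considered in the incentive proof of FDM [13, Theorem 2]. They cover all withholding of invitations when the other buyers are truthful and an edge is recorded as soon as one participating endpoint reports it. Our impossibility results remain valid if more deviations are allowed.

We use Myerson's lemma [11] in the following form. Fix the network and the other bids. Then $i$ never gains by changing only her bid if and only if $\pi_i$ is nondecreasing in $v_i$ and $u_i(v_i)=u_i(0)+\int_0^{v_i}\pi_i$.

We now describe the two benchmarks. Let $h$ be the highest bidder, with ties broken by a fixed order, and let $C=(c_1,\dots,c_k=h)$ be her sequence. For $j<k$, let $K_j$ be the component of $G-c_j$ that contains $h$. Define

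$$t_j=v^*(N\setminus V_{c_j}),\qquad F_j=v^*\big(N\setminus(K_j\cup\{c_j\})\big),\qquad T_j=v^*\big(N\setminus(V_{c_{j+1}}\cup\{c_j\})\big),$$

and let $F_k=T_k=t_k=v^*(N\setminus V_h)$. Since $V_{c_{j+1}}\subseteq K_j\subseteq V_{c_j}$, for $j<k$ we have

$$t_j\le F_j\le T_j,\qquad t_{j+1}=\max\{T_j,v_{c_j}\}.$$

One may think of $c_j$ as buying the item at $t_j$ and reselling it at $T_j$ under IDM, or at $F_j$ under FDM. Let

$$w=\min\{j:v_{c_j}\ge F_j\},\qquad \ell=\min\{j:v_{c_j}\ge T_j\},\qquad W=v_{c_\ell}.$$

Then $w\le\ell$, and $t_{j+1}=T_j$ for all $j<\ell$.

**IDM** [10] gives the item to $c_\ell$. It is IR and IC, its welfare is $W$, and its revenue is $t_1$.

**FDM** [13] gives the item to $c_w$ at price $t_w$, pays $F_j-t_j$ to each $c_j$ with $j<w$, and then adds rewards. For $j<w$, let $B_j$ consist of the buyers other than $c_j$ on simple paths from $c_j$ to $c_{j+1}$. Its members other than $c_{j+1}$ are the *weak critical ancestors* between these two buyers. (We follow the simple-path description in [13].) The set $B_j\cup\{c_j\}$ is a block of $G$, and the sets $V_i$ with $i\in B_j$ partition $K_j$.

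For $i\in B_j$, let $\sigma_i$ be the second largest of the numbers $v^*(V_{i'})$ with $i'\in B_j\setminus\{i\}$, or $0$ if there are fewer than two. The two reward formulas of [13] both read

$$R_i=\frac{(\sigma_i-F_j)^+}{|B_j|}.$$

All other buyers have $R_i=0$. Since $\sigma_i\le T_j$,

$$\sum_iR_i\le\sum_{j<w}(T_j-F_j). \tag{2}$$

The FDM utility of $i=c_j$ with $j\le w$ is $u_i^{\mathrm{FDM}}=\max\{v_i,F_j\}-t_j+R_i$. For every other buyer it is $u_i^{\mathrm{FDM}}=R_i$.

**Definition 3.** A mechanism is *admissible* if it is IR and IC and its revenue is at least that of IDM on every profile. For $\gamma,\beta\in[0,1]$, it is a *$(\gamma,\beta)$-mechanism* if, in addition, on every profile its welfare is at least $\gamma W$ and $u_i\ge\beta u_i^{\mathrm{FDM}}$ for all $i$.

## 3 Balanced Diffusion Mechanism

In this section we construct a $(\gamma,\beta^*(\gamma))$-mechanism. Let $\gamma_0\approx0.784$ be the solution of

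$$\int_0^{\gamma_0}\frac{y\ln(1/y)}{(1-y)^2}\,dy=1 .$$

Throughout Sections 3 and 4, fix $\gamma\in(0,\gamma_0]$ and put $\beta=\beta^*(\gamma)$. For $0\le y<\gamma$ let

$$g(y)=\frac{\gamma-y}{1-y},\qquad f(y)=-y\,g'(y)=\frac{(1-\gamma)y}{(1-y)^2},$$

and let $g(y)=f(y)=0$ for $y\ge\gamma$. If the item goes to one of two buyers with valuations $y$ and $1$, then $g(y)$ is the least probability that the second buyer must receive for the welfare to reach $\gamma$.

Put $\kappa=\int_0^1f$ and $q=\int_0^1f(y)\ln(1/y)\,dy$. Integration by parts and the choice of $\gamma_0$ give

$$\kappa=\int_0^1g\le\gamma,\qquad \kappa+q=\int_0^1g(y)\ln\frac1y\,dy=1-\beta,\qquad q\le1-\gamma. \tag{3}$$

**Definition 4.** Let $S\subseteq[0,b]$ be a finite union of intervals, of total length $|S|$. For $z>0$ define

$$A_S(z)=\int_Sg(u/z)\,du,\qquad Q_S(z)=\int_z^\infty\frac{A_S'(y)}{y}\,dy .$$

If $S=\emptyset$, both functions are also $0$ at $z=0$. The *allocation curves* are

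$$X_S(z)=1-Q_S(z)\quad(z\ge b),$$

$$Y_{S,b}(z)=g(b/z)+Q_S(b)-\big(Q_S(z)-Q_S(b/\gamma)\big)^+\quad(z>b).$$

---

**Balanced Diffusion Mechanism (BDM)**

1. Compute $C$, the thresholds $t_j,F_j,T_j$, the indices $w\le\ell$ and the value $W$.

2. For $j\le w$ let $S_j=\bigcup_{j'<j}[F_{j'},T_{j'}]$. Put $S=S_w$ and $b=v_{c_w}$. Define
   - $\varphi_j=X_{S_j}$ and $\psi_j(z)=g(z/W)$ for $j\le w$;
   - $\varphi_j=\psi_j=Y_{S,b}$ for $w<j\le\ell$.

3. **Allocation policy.** Let $\pi_{c_\ell}=\varphi_\ell(W)$. If $w<\ell$, let $\pi_{c_w}=X_S(b)-g(b/W)$. All other buyers have $\pi_i=0$.

4. **Payment policy.** Buyer $i$ pays $p_i=\pi_iv_i-U_i-\beta R_i$. For $i=c_j$ with $j\le\ell$,

$$U_i=\int_{t_j}^{\max\{v_i,F_j\}}\varphi_j+\int_{\max\{v_i,F_j\}}^{\max\{v_i,T_j\}}\psi_j , \tag{4}$$

and $U_i=0$ for every other buyer.

---

The curves are used only where they are defined. Indeed, $S_j\subseteq[0,t_j]$, we have $t_j>0$ whenever $S_j\ne\emptyset$, and $t_j>b$ for $w<j\le\ell$.

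The idea is as follows. When FDM and IDM choose different winners, BDM runs a lottery between the two. A cut-point who may be moved aside in this way must be compensated, even when her actual bid is low. The cut-points before $c_w$ receive $A_S(W)$ in total for this reason. This amount grows with $W$, while the gap $|S|$ that funds FDM's rewards does not. The curve $X_S$ closes the difference by charging a random markup. It satisfies $zX_S'(z)=A_S'(z)$, so the winner's expected payment grows exactly as fast as the compensation.

As a running example, consider the following network $G_n$, where $n\ge2$. The seller has two neighbours, $o$ and $c$. There are $n$ *connectors*, each adjacent to $c$ and to two further buyers, $1$ and $2$. Buyer $o$ bids $1$ and the connectors bid $0$. When $v_1,v_2>1$ and $c$ is not the highest bidder, we have $C=(c,h)$, $t_1=F_1=1$, $T_1=\min\{v_1,v_2\}$, and $n+2$ buyers share a block with $c$ on the side of $h$.

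Take $n=8$, $v_1=v_2=101$ with $h=1$, and $\gamma=1/2$. Then $\beta\approx0.685$.

- If $c$ bids $0$, then $w=\ell=2$ and $S=[1,101]$. FDM pays each connector $10$, and IDM pays them nothing. BDM pays each connector about $6.85$ and pays $c$ about $15.00$. Buyer $1$ wins with probability about $0.838$, and the seller keeps about $14.88$, compared with $1$ under IDM.
- If $c$ bids $2$, then $w=1$ and $\ell=2$. FDM has welfare $2$ and IDM has welfare $101$. BDM gives the item to buyer $1$ with probability $g(2/101)\approx0.49$ and to $c$ otherwise, so its welfare is $50.5$.

### 3.1 Comparison between BDM, FDM and IDM

In the second profile, FDM's welfare stays at $2$ however high buyers $1$ and $2$ bid. In the first, IDM pays none of FDM's rewards. Hence the lottery that runs IDM with probability $\gamma$ and FDM otherwise guarantees only the pair $(\gamma,1-\gamma)$. Table 1 compares this with BDM.

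| fraction $\gamma$ of IDM's welfare | 0.1 | 0.25 | 0.5 | 0.587 | 0.75 |
|---|---|---|---|---|---|
| reward fraction of the lottery | 0.900 | 0.750 | 0.500 | 0.413 | 0.250 |
| reward fraction of BDM (optimal) | **0.980** | **0.903** | **0.685** | **0.587** | **0.379** |

*Table 1: Worst-case guarantees, rounded to three digits.*

## 4 Properties of BDM

In this section we prove that BDM is a $(\gamma,\beta)$-mechanism. We begin with the facts needed about its curves.

**Lemma 1.** *Let $S\subseteq[0,b]$, where $b>0$ unless $S=\emptyset$.*

1. *On $[b,\infty)$, $X_S$ is nondecreasing and $1\ge X_S\ge1-q\ge\max\{\gamma,\beta\}$. For $z>b$, we have $0\le A_S'(z)\le\kappa$.*
2. *On $(b,\infty)$, $Y_{S,b}$ is nonnegative and nondecreasing, and $X_S-Y_{S,b}$ is nonincreasing.*
3. *For $z\ge b$, we have $zQ_S(z)+A_S(z)=\kappa|S|+\int_0^zQ_{S\cap[0,y]}(y)\,dy$.*

*Proof.* If $b=0$, then $X_S=1$ and $Y_{S,b}=\gamma$, and all claims follow from (3). Assume $b>0$.

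For part 1, note that $\partial_z\,g(u/z)=f(u/z)/z$ almost everywhere. Hence, for $z\ge b$,

$$0\le A_S'(z)=\int_{S/z}f\le\int_0^{b/z}f\le\kappa. \tag{5}$$

So $Q_S$ is nonnegative and nonincreasing, and $Q_S(b)\le\int_b^\infty\frac1y\int_0^{b/y}f\,dy=q$. The last inequality of part 1 follows from (3).

For part 2, $Y_{S,b}\ge0$ because $Q_S(z)\le Q_S(b)$. On $(b,b/\gamma]$ we have $g(b/z)=0$, so $X_S-Y_{S,b}$ is constant there. For $z>b/\gamma$, since $f$ increases on $[0,\gamma)$, inequality (5) gives

$$zX_S'(z)\le\int_0^{b/z}f\le f(b/z)=zY_{S,b}'(z).$$

Thus $X_S-Y_{S,b}$ is nonincreasing, and therefore $Y_{S,b}$ is nondecreasing.

For part 3, let $e_u(z)=\int_z^\infty f(u/y)\,y^{-2}\,dy$ for $u>0$, so that $Q_S(z)=\int_Se_u(z)\,du$. The function $z\,e_u(z)+g(u/z)$ has derivative $e_u(z)$ and equals $\kappa$ at $z=u$. It therefore equals $\kappa+\int_u^ze_u$. Integrating over $u\in S$ proves the claim. ∎

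First, we check that the allocation is feasible and that no truthful buyer loses by taking part.

**Theorem 1.** *BDM is feasible and individually rational.*

*Proof.* If $w=\ell$, the only nonzero probability is $X_S(W)\in[0,1]$. If $w<\ell$, both probabilities are nonnegative, by Lemma 1 and $g\le\gamma$. Their sum is

$$\pi_{c_w}+\pi_{c_\ell}=1-\big(Q_S(W)-Q_S(b/\gamma)\big)^+\in[X_S(W),1]. \tag{6}$$

Finally, $u_i=U_i+\beta R_i\ge0$. ∎

Next, we show that a buyer gains nothing from a false bid, from deleting edges, or from both.

**Theorem 2.** *BDM is incentive compatible in the sense of Definition 2.*

*Proof.* Fix a buyer $i$ with sequence $(d_1,\dots,d_r,i)$, and let $t=v^*(N\setminus V_i)$.

**Step 1: quantities that $i$ cannot change.** For $j\le r$, compute $K_j,F_j,T_j$ along the sequence of $i$, with $i$ in place of $h$. The set $V_i\setminus\{i\}$ meets the rest of the graph only through $i$, so no simple path between two nodes outside this set enters it. Hence no deviation of $i$ changes her sequence, $t$, or these thresholds. Call $i$

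- *blocked* if $v_{d_j}\ge T_j$ for some $j\le r$;
- *early* if $v_{d_j}<F_j$ for all $j\le r$;
- *late* otherwise.

Whenever $i\in C$, we have $i=c_{r+1}$, and these thresholds are the ones that BDM uses. The three cases then mean $r+1>\ell$, $r+1\le w$ and $w<r+1\le\ell$, respectively. So $i$ can change neither her case nor her curve $\varphi=\varphi_{r+1}$.

She cannot change $R_i$ either. If $r=0$, then $R_i=0$. Otherwise let $B\cup\{d_r\}$, with $d_r\notin B$, be the block containing $d_r$ and $i$, and compute $\sigma_i$ in $B$. We claim that $R_i=(\sigma_i-F_r)^+/|B|$ if $i$ is early, and $R_i=0$ otherwise.

If $i\in B_j$ for some $j<w$, then $r=j$, $B=B_j$ and $i$ is early, so the claim holds. Conversely, suppose that $i$ is early and $\sigma_i>F_r$. Then $h\in K_r$, so $C$ starts with $d_1,\dots,d_r$, and we have $r<w$ and $i\in B=B_r$. The claimed value is therefore $0$ for a buyer in none of the sets $B_j$, as required. This value does not depend on any bid or edge inside $V_i$.

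A blocked buyer always has $\pi_i=U_i=0$. Assume from now on that $i$ is early or late.

**Step 2: changing the bid.** Fix the network, and let $h'$ be the highest bidder other than $i$. If $h'$ exists and lies in $V_i$, let $F$ and $T$ be the thresholds of $i$ along the sequence of $h'$. Otherwise let $F=T=t$. These numbers do not depend on her bid $z$.

If $h'\in V_i$ and $z<T$, then $h=h'$. Each later threshold $T_j$ is a maximum over a set that contains another buyer's bid equal to $T$. So $W$ takes the same value for all $z<T$. Using this value, let $\psi=g(\cdot/W)$ if $i$ is early, and let $\psi=\varphi$ if she is late. When $F=T$, the function $\psi$ plays no role.

The winning probability of $i$ is

$$\pi_i(z)=\begin{cases}0&\text{if }z<F,\\ \varphi(z)-\psi(z)&\text{if }F\le z<T,\\ \varphi(z)&\text{if }z\ge T,\end{cases}$$

except that she may lose a tie at $z=F=T=t$. By Lemma 1, $0\le\psi\le\varphi$ and $\pi_i$ is nondecreasing. Formula (4) becomes

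$$U_i(z)=\int_t^{\max\{z,F\}}\varphi+\int_{\max\{z,F\}}^{\max\{z,T\}}\psi=U_i(0)+\int_0^z\pi_i. \tag{7}$$

This also holds when $i$ becomes the highest bidder, since then $z\ge T$ and $U_i=\int_t^z\varphi$. By Myerson's lemma, the true bid is optimal on every network that $i$ can produce.

**Step 3: deleting edges.** Let $i$ bid her true valuation $z$, and let $F',T',W'$ be the values after a deletion. Since $0\le\psi\le\varphi$ and $g$ is nonincreasing, (7) is nondecreasing in each of $F$, $T$ and $W$. If $h'$ does not exist or lies outside $V_i$, the deletion does not change $U_i$. Otherwise let $K$ be the component of $G-i$ containing $h'$.

- **$K$ is disconnected from the seller.** All remaining bids of other buyers are at most $F$, so $F'\le T'\le F$. The new value of $U_i$ is at most $\int_t^{\max\{z,F\}}\varphi$, which is at most the old value.
- **$K$ stays connected to the seller.** Then all of $K$ stays, so $F'\le F$. Deleting edges preserves strong critical ancestry among the remaining buyers. The new successor of $i$ in the sequence of $h'$ is thus the old successor or one of her strong critical ancestors, which gives $T'\le T$.

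  The value $W'$ matters only if $z<T'$. In that case the old IDM winner $c_\ell$ comes after $i$. If $c_\ell=h'$, then $W$ is the highest bid and $W'\le W$. Otherwise $W=v^*(N\setminus V_{c_{\ell+1}})$. No edge inside $V_{c_\ell}$ is deleted, so $c_\ell$ and $c_{\ell+1}$ remain consecutive, and IDM now stops at $c_\ell$ or earlier. Its winner lies outside $V_{c_{\ell+1}}$, so again $W'\le W$.

Hence deleting edges does not increase $U_i$. Together with Steps 1 and 2, this proves the theorem. ∎

We now show that the seller can afford both the rewards and the compensation.

**Theorem 3.** *On every profile, the revenue of BDM is at least that of IDM.*

*Proof.* The intervals $[F_j,T_j]$ with $j<w$ overlap only at endpoints, so (2) gives $\sum_iR_i\le|S|$. It suffices to show that $\Lambda=\sum_i(\pi_iv_i-U_i)$ is at least $t_1+\beta|S|$. Define

$$\Lambda_0=WX_S(W)-A_S(W)-\int_{t_w}^WX_S-\sum_{j<w}\int_{t_j}^{F_j}X_{S_j}.$$

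Up to endpoints, the ranges of these integrals partition $[t_1,W]\setminus S$, and the integrand at $y$ is $1-Q_{S\cap[0,y]}(y)$. Parts 3 and 1 of Lemma 1, followed by (3), give

$$\Lambda_0=t_1+(1-\kappa)|S|-\int_SQ_{S\cap[0,y]}(y)\,dy\ \ge\ t_1+(1-\kappa-q)|S|=t_1+\beta|S|.$$

- **Case $w=\ell$.** By (4), $\Lambda=\Lambda_0$.
- **Case $w<\ell$.** Write $X=X_S$, $Y=Y_{S,b}$, $T=T_w$, $x=\pi_{c_w}$ and $\delta=X(W)-Y(W)$. The terms $U_{c_j}$ with $w<j\le\ell$ add up to $\int_T^WY$. Hence

$$\Lambda-\Lambda_0=xb-\delta W+\int_b^T\big(X(z)-g(z/W)\big)\,dz+\int_T^W(X-Y).$$

By Lemma 1, the first integrand is at least $x$ and the second is at least $\delta$. Therefore $\Lambda-\Lambda_0\ge T(x-\delta)$, which is nonnegative by (6). ∎

It remains to compare the welfare with IDM and the utilities with FDM.

**Theorem 4.** *On every profile, BDM has welfare at least $\gamma W$ and gives each buyer utility at least $\beta u_i^{\mathrm{FDM}}$.*

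*Proof.* If $w=\ell$, the welfare is $X_S(W)W\ge\gamma W$. If $w<\ell$, put $\rho=b/W<1$. By (6), the welfare is $(1-L)W$, where

$$L=\big(Q_S(W)-Q_S(b/\gamma)\big)^++\pi_{c_w}(1-\rho).$$

- If $\rho\le\gamma$, the first term is zero, and $L\le(1-g(\rho))(1-\rho)=1-\gamma$.
- If $\rho>\gamma$, then $A_S'\le\kappa\le\gamma$ bounds the first term by $\gamma\ln(\rho/\gamma)\le\rho-\gamma$. The second term is at most $1-\rho$, so $L\le1-\gamma$.

For the utilities, recall that $u_i=U_i+\beta R_i$ with $U_i\ge0$. If $i=c_j$ with $j\le w$, then $\varphi_j\ge\beta$ by Lemma 1, so $U_i\ge\beta(\max\{v_i,F_j\}-t_j)$. ∎

## 5 Optimality of BDM

In this section we show that no admissible mechanism does better. Here $\gamma\in(0,1]$ and $\beta\in[0,1]$ are arbitrary, and $g$ is defined as before. We use the network $G_n$ of the running example, and we need the reward guarantee only for its connectors.

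The first step shows that IDM's revenue forces the mechanism to give $c$ a valuable alternative to inviting anyone.

**Lemma 2.** *Suppose that the only buyers are the seller's neighbours $o$ and $c$, and that they bid $1$ and $y>1$, respectively. Every admissible mechanism gives $c$ utility $y-1$.*

*Proof.* On this network IDM earns the lower bid. At equal bids the revenue is therefore at least the welfare, so both utilities are zero. By IR and Myerson's lemma, a buyer with the strictly lower bid has utility zero, wins with probability zero and pays nothing. Thus $c$ pays at least $1$ for every $y>1$, and IR gives $\pi_c(y)\ge1/y$. Letting $y$ decrease to $1$ and using monotonicity, we get $\pi_c=1$ on $(1,\infty)$. Hence $u_c=y-1$. ∎

Buyers $1$ and $2$ must pay for this alternative as well as for the rewards.

**Lemma 3.** *Run a $(\gamma,\beta)$-mechanism on $G_n$ with $v_1,v_2>1$. Let $T=\min\{v_1,v_2\}$ and $\beta_n=\beta n/(n+2)$, and let $\pi_c(y)$ be the winning probability of $c$ when she bids $y$. When $c$ bids $0$,*

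$$p_1+p_2\ge\beta_nT+\int_0^T\big(1-\pi_c(y)\big)\,dy-2 .$$

*Proof.* With valuation $T$, buyer $c$ can delete her edges to all connectors, so $u_c(T)\ge T-1$ by Lemma 2. Myerson's lemma gives $u_c(0)\ge\int_0^T(1-\pi_c)-1$. When she bids $0$, she receives this utility in money.

At that profile, FDM pays each connector $(T-1)/(n+2)$. The connectors value the item at zero, so together they must receive at least $\beta_n(T-1)\ge\beta_nT-1$ in money. The seller must keep at least $1$, and $o$ pays at most $1$ by IR. Summing these amounts proves the lemma. ∎

We obtain the main bound by averaging Lemma 3 over bids of many different scales.

**Theorem 5.** *Every $(\gamma,\beta)$-mechanism satisfies $\beta\le\beta^*(\gamma)$.*

*Proof.* Let $M=\max\{v_1,v_2\}$. When $c$ bids $y<T$, IDM has welfare $M$. Hence $\pi_c(y)y+(1-\pi_c(y))M\ge\gamma M$, which gives $1-\pi_c(y)\ge g(y/M)$. By Lemma 3, when $c$ bids $0$,

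$$p_1+p_2\ge\beta_nT+\int_0^Tg(y/M)\,dy-2. \tag{8}$$

Fix $H>1$. We integrate (8) over $D=\{(v_1,v_2):1<T<H\}$ with weight $\omega=1/(TM^2)$.

**The right-hand side.** For fixed $T$,

$$\int_T^\infty\frac1{M^2}\int_0^Tg(y/M)\,dy\,dM=\int_0^1g(y)\ln\frac1y\,dy=1-\beta^*(\gamma).$$

Either buyer can be the higher one, so the weighted integral is

$$2\int_1^H\Big(\frac{\beta_n+1-\beta^*(\gamma)}{T}-\frac2{T^2}\Big)dT\ \ge\ 2\big(\beta_n+1-\beta^*(\gamma)\big)\ln H-4 .$$

**The left-hand side.** Fix $v_2$. Let $\mu$ be the measure whose distribution function is the right-continuous version of $\pi_1(\cdot,v_2)$. Its mass is at most one. Myerson's lemma and IR give $p_1\le\int_{[0,v_1]}z\,d\mu(z)$. Exchanging the order of integration,

$$\int_{v_1:\,(v_1,v_2)\in D}p_1^+\,\omega\,dv_1\ \le\ \sup_{z>0}\ z\int_{v_1\ge z:\,(v_1,v_2)\in D}\omega\,dv_1 .$$

We bound the expression inside the supremum in three cases.

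- If $1<v_2<H$ and $z\ge v_2$, it equals $1/v_2$.
- If $1<v_2<H$ and $z<v_2$, it is at most $z\big(1+\ln(v_2/z)\big)/v_2^2\le1/v_2$.
- If $v_2\ge H$, it is at most $z\,(\ln(H/z))^+/v_2^2\le H/v_2^2$.

Integrating over $v_2$ gives $\int_Dp_1^+\omega\le\ln H+1$. The same bound holds for buyer $2$.

Comparing the two sides, we obtain $(\beta_n-\beta^*(\gamma))\ln H\le3$. Let $H\to\infty$, and then let $n\to\infty$. ∎

The same network shows that randomization cannot be avoided.

**Theorem 6.** *There is no deterministic $(\gamma,\beta)$-mechanism with $\gamma>0$ and $\beta>0$.*

*Proof.* Use $G_2$, and choose $T>\max\{1/\gamma,2/\beta_2\}$. When $c$ bids $0$ and $v_1=v_2=T$, the welfare must exceed $1$. So one of buyers $1$ and $2$ wins, say buyer $1$, and she pays at most $T$.

Now raise her valuation to some $M>T/\gamma$. For every bid $y<T$ of $c$, the welfare guarantee forces buyer $1$ to win, so $\pi_c(y)=0$. When $c$ bids $0$, buyer $2$ loses and has $p_2\le0$. Lemma 3 then gives $p_1\ge(1+\beta_2)T-2>T$. Buyer $1$ gains by bidding $T$, which contradicts IC. ∎

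Combining the two directions gives the trade-off.

**Corollary 1.** *For $0<\gamma\le\gamma_0$, a $(\gamma,\beta)$-mechanism exists if and only if $\beta\le\beta^*(\gamma)$. For $\gamma_0<\gamma\le1$, the supremum of the attainable $\beta$ lies between $1.53(1-\gamma)$ and $\frac{\pi^2}{6}(1-\gamma)$.*

*Proof.* The first statement follows from Theorems 1–5. For the upper bound in the second,

$$\beta^*(\gamma)\le(1-\gamma)\int_0^1\frac{\ln(1/y)}{1-y}\,dy=\frac{\pi^2}{6}(1-\gamma).$$

For the lower bound, run BDM with parameter $\gamma_0$ with probability $(1-\gamma)/(1-\gamma_0)$, and run IDM otherwise. This lottery is admissible and guarantees the welfare fraction $\gamma$. At $\gamma_0$ we have $q=1-\gamma_0$ and $\kappa=\gamma_0+(1-\gamma_0)\ln(1-\gamma_0)$, so (3) gives

$$\beta^*(\gamma_0)=(1-\gamma_0)\ln\frac1{1-\gamma_0}\approx0.331 .$$

The lottery therefore guarantees the reward fraction $(1-\gamma)\ln\frac1{1-\gamma_0}\ge1.53(1-\gamma)$. ∎

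The function $\beta^*$ decreases continuously and strictly from $1$ to $0$. Its fixed point, $0.587\ldots$, lies below $\gamma_0$. It is therefore the largest $\alpha$ for which an $(\alpha,\alpha)$-mechanism exists.

## 6 Conclusion

In this paper we measured the welfare cost of the rewards introduced by FDM, for a seller who insists on IDM's revenue. In the deviation model of [13], a deterministic mechanism cannot guarantee a positive fraction of both FDM's rewards and IDM's welfare. For randomized mechanisms, the exact trade-off is (1) whenever $\gamma\le\gamma_0$, and BDM attains it on every network.

Several questions remain. For $\gamma>\gamma_0$, our bounds differ by a factor of less than $1.08$, and we have not determined the exact curve. In that range, the markup used by BDM leaves the item unsold too often. BDM is also individually rational only in expectation, so one may ask how the curve changes when individual rationality and the revenue guarantee must hold for every outcome of the lottery. Finally, Theorem 5 still applies when buyers can hide arbitrary edges, but we have not shown that the bound is attained under that stronger requirement.
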